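# How Many Detectors Determine a Piecewise-Constant Image from Spherical Radon Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of piecewise-constant images from their means over circles centered at finitely many detectors. For any $k$ detectors and any shape, we construct two binary images, each made of $(k+1)!/2$ small copies of the shape, with the same data and the same Potts energy. For generic detectors and polygonal images with edges in lattice directions, we prove that factorial growth is unavoidable. As a consequence, $(1+o(1))\ln N/\ln\ln N$ detectors are necessary and sufficient for images with $N$ such edges, whereas the classical Radon transform needs at least order $\sqrt N$ views. For images with arbitrarily many edges in $S$ equally spaced directions, exactly $4S$ detectors are needed. Thus eight detectors can determine all compactly supported axis-parallel images, and seven cannot. In three dimensions, the corresponding number is 48.

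*Keywords:* spherical Radon transform, Potts model, piecewise-constant images, photoacoustic tomography, sparse data, uniqueness, switching components.

## 1. Introduction

This paper is concerned with tomography from few measurement positions. In photoacoustic tomography, a detector at a point $a$ of the unit circle provides the spherical Radon data

$$
\mathcal Mu(a,t)=\int_{S^1}u(a+t\zeta)\,d\zeta,\qquad t>0,
$$

of an image $u$. In x-ray tomography, a view provides the integrals of $u$ over all lines of one direction. Finitely many positions do not determine a general image in either case, so prior information is needed. The Potts model assumes that $u$ is piecewise constant. It minimizes

$$
\gamma\,\|\nabla u\|_0+\|Au-f\|_2^2, \tag{1}
$$

where $\|\nabla u\|_0$ is the length of the jump set, $A$ is the imaging operator and $f$ is the data.

Storath, Weinmann, Frikel and Unser [10] used (1) to recover the Shepp-Logan phantom from seven views and also from seven detectors. They report similar behavior in the two experiments. This suggests the following question: *for piecewise-constant images, is a detector worth the same as a view, and how many detectors are needed?*

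We study the question for *polygonal images*. These are the compactly supported functions $u:\mathbb R^2\to\mathbb R$ with

$$
\nabla u=\sum_{e}c_e\,\nu_e\,\mathcal H^1|_e . \tag{2}
$$

The sum runs over finitely many segments $e$, called edges, with unit normals $\nu_e$ and real coefficients $c_e$. Edges may cross. Their endpoints and the gray values are unknown real numbers.

The neighborhood systems of [10] single out natural sets of edge directions. For $S\ge2$, let $\Theta_S$ consist of the $S$ directions at multiples of the angle $\pi/S$. The systems $\mathcal N_0$ and $\mathcal N_1$ of [10] have the directions $\Theta_2$ and $\Theta_4$. Their successive refinements exhaust the set $\Theta_{\mathbb Q}$ of directions of integer vectors.

We say that a set of detectors or views *determines* a class of images if any two members of the class have different data. Images and data are identified up to null sets. We show that a detector is worth much more than a view. The least numbers that determine each class are as follows.

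| Edge directions | Edges | Views | Detectors |
|---|---|---|---|
| $\Theta_S$ | any number | no finite number [6] | exactly $4S$ |
| at most $S$, unknown | any number | no finite number [6] | between $4S$ and $10S$ |
| $\Theta_{\mathbb Q}$ | at most $N$ | more than $\sqrt{N/2}-1$ | $(1+o(1))\frac{\ln N}{\ln\ln N}$ |
| arbitrary | at most $N$ | more than $\sqrt{N/2}-1$ | between $(1+o(1))\frac{\ln N}{\ln\ln N}$ and $8\log_2N+33$ |

The sharp detector counts in the first and third rows are our main results. All upper bounds hold for almost every placement of the detectors, and for an explicit one. If the images are confined to the unit disk, the last two rows remain valid, and the lower bound $4S$ in the first two rows is replaced by $S$.

The lower bounds come from *ghosts*, that is, nonzero images with zero data. We give a closed formula for piecewise-constant ghosts which works for arbitrary detector positions. For the upper bounds, we show that the corners of a ghost must match in a rigid way. For lattice directions, the $k$th generic detector then multiplies our lower bound on their number by at least $k/2$. The geometric reason is that two distinct circles meet in at most two points.

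### 1.1. Uniqueness for Spherical Radon Data

Agranovsky and Quinto [1] characterized the detector sets that fail to determine compactly supported continuous functions. They are the subsets of the union of a finite set and a Coxeter cross, which is a family of concurrent lines at equal angles; see also the survey [5]. In particular, every finite set has continuous ghosts. These have infinite Potts energy.

If all detectors lie on a Coxeter cross, odd reflection also gives piecewise-constant ghosts. For example, $k$ equispaced detectors confuse two images made of $k$ triangles each. We are not aware of an earlier construction of ghosts with finitely many pieces for arbitrary detectors.

Uniqueness from finitely many sensors has been studied for point sources and related parametric models by Salman [8], by Ji and Liu [3], and by Jin and Zhou [4]. The sensor count in [4] is linear in the number of sources. It is sharp for the worst placement in affine general position. We ask for the best placement, so our lower bounds have to hold for every placement.

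### 1.2. Existing Results for Finitely Many Views

Ghosts for the classical Radon transform are known as switching components. The standard construction, attributed to Lorentz [6], applies one finite difference along each of the $k$ directions. It produces a ghost from $2^k$ translates of any small shape. Consequently, fewer than logarithmically many views never suffice. The construction uses that translations commute, which rotations about different detectors do not.

In the other direction, Matoušek, Přívětivý and Škovroň [7] proved that almost every set of $k$ views determines all sets of $2^{ck/\log k}$ points. We borrow from them the idea of using algebraically independent measurement positions. Further references can be found in [2].

### 1.3. Organization of the Article

In Section 2, we construct ghosts. In Section 3, we bound their complexity from below and derive the sharp detector counts. In Section 4, we compare with classical Radon data, and we treat three-dimensional data and arbitrary edge directions. An auxiliary counting lemma for the last topic is proved in the Appendix.

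## 2. Ghosts for Spherical Radon Data

We first reduce the construction of ghosts to a problem about isometries. We then solve this problem in two ways: by an explicit formula that uses small rotations, and by a counting argument that respects prescribed edge directions.

### 2.1. Balanced Weights

An isometry of the plane has the form $g(x)=\sigma x+b$, with *linear part* $\sigma\in O(2)$. A *weight* is a finitely supported real function $m$ on the set of isometries. We call it *balanced at* $a$ if

$$
\sum_{g:\;g(a)=y}m(g)=0\qquad\text{for all }y\in\mathbb R^2. \tag{3}
$$

For every bounded image $\phi$, we have $\mathcal M(\phi\circ g)(a,t)=\mathcal M\phi(g(a),t)$. Hence, if $m$ is balanced at $a$ and $K$ is compact, then

$$
u=\sum_g m(g)\,1_{g^{-1}(K)}\qquad\text{satisfies}\qquad\mathcal Mu(a,\cdot)=0. \tag{4}
$$

### 2.2. A Permutation Formula for Arbitrary Detectors

**Theorem 2.1.** *Let $a_1,\dots,a_k$, $k\geq1$, be distinct points of the plane. Let $\Omega$ be a nonempty open set and $K$ a compact set of positive area. There are $(k+1)!$ disjoint, mutually congruent, scaled copies of $K$ in $\Omega$ with the following property. They split into two families of equal size whose unions $E_+$ and $E_-$ satisfy*

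$$
\mathcal M1_{E_+}(a_j,\cdot)=\mathcal M1_{E_-}(a_j,\cdot),\qquad j=1,\dots,k.
$$

*The copies can be obtained using only rotations with rational matrices.*

*Proof.* We identify $\mathbb R^2$ with $\mathbb C$ and let $c_0,\dots,c_k$ have modulus one. For a permutation $\pi$ of $\{0,\dots,k\}$, we define

$$
g_\pi(x)=c_{\pi(0)}\,x+\sum_{j=1}^k c_{\pi(j)}\,a_j. \tag{5}
$$

The value $g_\pi(a_j)$ does not change when $\pi(0)$ and $\pi(j)$ are exchanged, whereas the sign of $\pi$ does. Therefore $m=\sum_\pi\operatorname{sgn}(\pi)\,\delta_{g_\pi}$ is balanced at every $a_j$.

It remains to separate the copies. The $g_\pi$ are distinct if the $c_i$ are distinct and

$$
\sum_{j=1}^k\big(c_{\pi(j)}-c_{\pi'(j)}\big)a_j\ne0\qquad\text{whenever }\pi\ne\pi'\text{ and }\pi(0)=\pi'(0).
$$

Since the $a_j$ are distinct, each left-hand side is a nonzero linear form in $(c_0,\dots,c_k)$. A product of infinite sets is not covered by finitely many hyperplanes. We can thus meet all conditions with rational points $c_i$ of the unit circle that are arbitrarily close to $1$.

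Fix $x_0\in\Omega$ and put $y_0=x_0+\sum_ja_j$. If the $c_i$ are close enough to $1$, all points $g_\pi^{-1}(y_0)$ lie in $\Omega$. Two distinct maps $g_\pi^{-1}$ agree in at most one point. Hence there is a $y$ near $y_0$ for which the $g_\pi^{-1}(y)$ are distinct points of $\Omega$. For small $\varepsilon>0$, the sets $g_\pi^{-1}(y+\varepsilon K)$ are then disjoint and contained in $\Omega$. We sort them by the sign of $\pi$ and apply (4). $\square$

If $K$ is an ellipse or a polygon, the two images have the same finite jump length. The Potts functional (1) for these detectors then takes the same value on both, for every $\gamma$ and $f$. The proof also gives two disjoint sets of $(k+1)!/2$ points $g_\pi^{-1}(y)$ that have the same multiset of distances to each detector.

### 2.3. Ghosts with Prescribed Edge Directions

Small rotations are not available when the edge directions must lie in $\Theta_S$. Instead, we compare unknowns and equations on an almost invariant set, in the manner of Tamari's argument for group rings [11]. We write $B_R$ for the open disk of radius $R$ about the origin.

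**Theorem 2.2.** *Let $S\ge2$, $R>0$ and*

$$
k<4S\Big(\frac R{R+1}\Big)^2 .
$$

*Then any $k$ detectors on the unit circle have a polygonal ghost that is supported in $B_R$ and has its edge directions in $\Theta_S$.*

*Proof.* Let $G$ be the group generated by the rotation through $\pi/S$ and the reflection in the first axis. It has order $4S$ and preserves $\Theta_S$. The finite set $T=\{\sigma a_j:\sigma\in G,\ 1\le j\le k\}$ generates a free abelian subgroup of $\mathbb R^2$. For a large box $Q$ with respect to a basis of this subgroup, the ratio $|Q+T|/|Q|$ is close to one. We choose $Q$ such that

$$
4S\,|Q|\,R^2>k\,|Q+T|\,(R+1)^2. \tag{6}
$$

For $y\in\mathbb R^2$, consider the weights supported on the isometries $\sigma x+b$ with $\sigma\in G$ and $b\in(y+Q)\cap B_R$. These isometries map each detector into $(y+Q+T)\cap B_{R+1}$. Condition (3) at all detectors is therefore a homogeneous linear system in which the number of unknowns minus the number of equations is at least

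$$
4S\,\big|(y+Q)\cap B_R\big|-k\,\big|(y+Q+T)\cap B_{R+1}\big|.
$$

By (6), the integral of this expression over $y\in\mathbb R^2$ is positive. So for some $y$ there is a nonzero solution $m$.

Let $K$ be a parallelogram with directions in $\Theta_S$ inside an open fundamental sector of $G$. For $g(x)=\sigma x+b$ in the support of $m$, we have

$$
g^{-1}(\varepsilon K)=-\sigma^{-1}b+\varepsilon\,\sigma^{-1}K.
$$

For small $\varepsilon$, these sets lie in $B_R$, and those with different base points $-\sigma^{-1}b$ are disjoint. Those with the same base point have different $\sigma$, so they lie in different sectors. Thus (4), applied to $\varepsilon K$, gives a nonzero image with zero data. $\square$

## 3. Uniqueness for Polygonal Images

We now show that every polygonal ghost gives rise to a balanced weight. We then bound the support of such a weight from below and conclude with the detector counts.

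### 3.1. Reduction to Corners

Every isometry can be written uniquely as

$$
g(x)=\big(\tau\cdot(x-p),\ \nu\cdot(x-p)\big)
$$

with a point $p$ and an orthonormal pair $(\tau,\nu)$. Let $u$ be a polygonal image, and let $J(x)=u(x+0\nu)-u(x-0\nu)$ be its jump across the line $p+\mathbb R\tau$. By (2), $J$ agrees, up to finitely many points, with a compactly supported step function. Its steps occur only at endpoints of edges on that line. We define the *corner weight* of $u$ by

$$
m_u(g)=J(p+0\tau)-J(p-0\tau).
$$

It changes sign when $\nu$ is replaced by $-\nu$. If $m_u=0$, then all jumps vanish, and so $u=0$. If $u$ has $N$ edges in $S$ directions, the support of $m_u$ has at most $8N$ elements and at most $4S$ different linear parts.

**Lemma 3.1.** *If $u$ is polygonal and $\mathcal Mu(a,\cdot)=0$, then $m_u$ is balanced at $a$.*

*Proof.* We may translate so that $a=0$. Consider the lines $\ell$ that carry an edge and have distance $d_\ell>0$ from the origin. Let $\nu_\ell$ be the unit normal pointing away from the origin, $\tau_\ell$ a unit tangent, and $J_\ell$ the jump in the direction $\nu_\ell$. For $d>0$, we define the even step function

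$$
H_d(s)=\sum_{\ell:\;d_\ell=d}\ \sum_{\tau=\pm\tau_\ell}J_\ell(d\nu_\ell+s\tau).
$$

The circle of radius $t>d_\ell$ meets $\ell$ at the angles $\pm\arccos(d_\ell/t)$ from $\nu_\ell$. It meets lines through the origin at angles that do not depend on $t$. Differentiating these angles, we obtain, for all but finitely many $t$,

$$
t\,\frac{\partial}{\partial t}\mathcal Mu(0,t)=\sum_{0<d<t}\frac{d\;H_d\big(\sqrt{t^2-d^2}\big)}{\sqrt{t^2-d^2}}. \tag{7}
$$

The sum is finite, and its numerators are piecewise constant in $t$.

The functions $(t^2-d^2)^{-1/2}$ for different $d$ are linearly independent on any interval where they are defined. Indeed, a nontrivial relation would extend analytically down to the largest $d$ that occurs in it, where exactly one term blows up. Since the left-hand side of (7) vanishes, it follows that $H_d=0$ almost everywhere, for every $d>0$.

The step of $H_d$ at $s\in\mathbb R$ is the sum of $m_u(g)$ over all $g$ with $g(0)=(-s,-d)$. This proves (3) for $y_2<0$. Replacing $\nu$ by $-\nu$ shows that the sum in (3) is odd in $y_2$, which settles the cases $y_2>0$ and $y_2=0$. $\square$

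### 3.2. A Factorial Lower Bound

We call a set $P$ of isometries *paired at* $a$ if every $g\in P$ has a partner $g'\in P$, $g'\ne g$, with $g'(a)=g(a)$. The support of a weight that is balanced at $a$ is paired at $a$.

**Lemma 3.2.** *Let $D$ be a nonzero real $2\times2$ matrix. At most two $\sigma\in O(2)$ satisfy $\sigma+D\in O(2)$.*

*Proof.* We represent the real-linear map $z\mapsto\alpha z+\beta\bar z$ by the pair $(\alpha,\beta)$. Then $O(2)$ consists of the pairs $(\alpha,0)$ with $|\alpha|=1$ and $(0,\beta)$ with $|\beta|=1$. Let $D=(\delta,\delta')$. If both entries are nonzero, the only candidates for $\sigma$ are $(-\delta,0)$ and $(0,-\delta')$. If $\delta'=0$, then $\sigma=(\alpha,0)$ with $|\alpha|=|\alpha+\delta|=1$, which has at most two solutions. The case $\delta=0$ is symmetric. $\square$

**Lemma 3.3.** *Let $F$ be a subfield of $\mathbb R$ over which the $2k$ coordinates of $a_1,\dots,a_k$ are linearly independent. Let $P$ be a finite nonempty set of isometries whose linear parts have entries in $F$. If $P$ is paired at $a_1,\dots,a_k$, then*

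*(a) at least $k+1$ different linear parts occur in $P$;*

*(b) $|P|\ge(k+2)!/2^{k+1}$.*

Note that the translation parts are arbitrary real vectors.

*Proof.* We use induction on $k$. The case $k=0$ is trivial. For $k\ge1$, the $F$-linear map

$$
(F^{2\times2})^k\to\mathbb R^2,\qquad(\sigma_1,\dots,\sigma_k)\mapsto\sum_j\sigma_ja_j,
$$

is injective by assumption. The last component of an $F$-linear left inverse is an additive map $U:\mathbb R^2\to F^{2\times2}$ such that, for all $\sigma\in F^{2\times2}$,

$$
U(\sigma a_k)=\sigma,\qquad U(\sigma a_j)=0\quad\text{for }j<k.
$$

We partition $P$ into the nonempty pieces

$$
P_W=\{\,\sigma x+b\in P:\ U(b)=W\,\}.
$$

For $j<k$, applying $U$ to $\sigma a_j+b=\sigma'a_j+b'$ gives $U(b)=U(b')$. Hence every piece is paired at $a_1,\dots,a_{k-1}$. By induction, every piece has at least $k$ linear parts and at least $(k+1)!/2^k$ elements.

Now let $\sigma x+b\in P_W$, and let $\sigma'x+b'\in P_{W'}$ be a partner at $a_k$. Distinct isometries with a common value have different linear parts. Applying $U$, we get

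$$
\sigma'=\sigma+W-W',\qquad W'\ne W. \tag{8}
$$

For (a), choose a real linear functional $L$ on matrices that separates the finitely many values $W$. Take the piece with the largest $L(W)$, and in it an element with the largest $L(\sigma)$. By (8), its partner satisfies $L(\sigma')>L(\sigma)$. So $\sigma'$ differs from all linear parts of that piece, of which there are at least $k$.

For (b), fix any piece $P_W$. Each of its at least $k$ linear parts $\sigma$ satisfies $\sigma+W-W'\in O(2)$ for some other piece $P_{W'}$. By Lemma 3.2, a given $W'$ serves at most two of them. Thus there are at least $1+k/2$ pieces, and

$$
|P|\ge\frac{k+2}2\cdot\frac{(k+1)!}{2^k}=\frac{(k+2)!}{2^{k+1}}.\qquad\square
$$

### 3.3. The Number of Detectors

We call the detectors $a_j=(\cos\varphi_j,\sin\varphi_j)$ *generic* if the numbers $z_j=e^{i\varphi_j}$ are algebraically independent over $\mathbb Q$. Almost every choice of angles is generic. An explicit example is $\varphi_j=\sqrt{p_j}$, where $p_j$ is the $j$th prime. This follows from the Lindemann-Weierstrass theorem, which states that the exponentials of $\mathbb Q$-linearly independent algebraic numbers are algebraically independent.

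**Theorem 3.4.** *Let $u$ be a polygonal ghost for $k$ generic detectors, with $N$ edges in $S$ directions. Suppose that the coordinates of its unit tangents generate a field of transcendence degree at most $r$ over $\mathbb Q$, where $0\le r\le k$. Then*

$$
4S\ge k-r+1\qquad\text{and}\qquad 8N\ge\frac{(k-r+2)!}{2^{\,k-r+1}}.
$$

*Proof.* Let $F$ be that field. The extension $F(z_1,\dots,z_k)$ has transcendence degree at least $k-r$ over $F$. So some $k-r$ of the $z_j$ are algebraically independent over $F$, and hence over $F(i)$. For these indices, the numbers $z_j$ and $z_j^{-1}$ are linearly independent over $F(i)$. Therefore the numbers $\cos\varphi_j$ and $\sin\varphi_j$ are linearly independent over $F$.

The support of $m_u$ is nonempty, its linear parts have entries in $F$, and it is paired at these $k-r$ detectors by Lemma 3.1. It has at most $4S$ linear parts and at most $8N$ elements. Lemma 3.3 gives both inequalities. $\square$

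**Theorem 3.5.** *Let $S\ge2$, and consider detectors on the unit circle.*

*(i) Any $4S$ generic detectors determine the polygonal images with directions in $\Theta_S$. No set of $4S-1$ detectors does. No set of fewer than $S$ detectors determines those supported in $B_1$.*

*(ii) Any $10S$ generic detectors determine the class of all polygonal images with at most $S$ edge directions.*

*(iii) The polygonal images with at most $N$ edges and directions in $\Theta_{\mathbb Q}$ are determined by any $k$ generic detectors if*

$$
N<\frac{(k+2)!}{2^{\,k+5}}.
$$

*They are not determined by any $k$ detectors if $N\ge\frac32(k+1)!$, even if they are confined to a prescribed nonempty open set. With or without confinement, the least sufficient number of detectors is*

$$
(1+o(1))\,\frac{\ln N}{\ln\ln N}\qquad\text{as }N\to\infty.
$$

*Proof.* The difference of two distinct images with equal data is a ghost. Unit vectors with directions in $\Theta_S$ or $\Theta_{\mathbb Q}$ have algebraic coordinates, so we can take $r=0$ in (i) and (iii).

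(i) By Theorem 3.4, a ghost for $4S$ generic detectors would imply $4S\ge4S+1$. The negative statements follow from Theorem 2.2, with large $R$ and with $R=1$, respectively.

(ii) The difference has at most $2S$ directions, so we can take $r=2S$. Theorem 3.4 then gives $k\le10S-1$.

(iii) The difference has at most $2N$ edges, so Theorem 3.4 gives $16N\ge(k+2)!/2^{k+1}$. For the negative statement, we apply Theorem 2.1 to a triangle with directions in $\Theta_{\mathbb Q}$. Rational rotations preserve $\Theta_{\mathbb Q}$, and each of the two images has $\frac32(k+1)!$ edges. By Stirling's formula, both thresholds for $N$ have logarithm $k\ln k+O(k)$, which gives the asymptotic formula. $\square$

## 4. Further Applications

### 4.1. Comparison with Radon Data

For views, Lorentz's construction applied to a small parallelogram shows that Theorem 3.5(i) has no analogue. A dimension count shows that part (iii) has none either.

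**Theorem 4.1.** *Any $k$ views have a polygonal ghost with directions in $\Theta_{\mathbb Q}$ and at most $(k+1)(2k+1)$ edges, supported in any prescribed nonempty open set. Hence more than $\sqrt{N/2}-1$ views are needed for images with $N$ such edges.*

*Proof.* Choose $n=2k+2$ rational points $p_1,\dots,p_n$ in a small disk, with no three collinear and no two on a common line of integration. The indicator functions of the triangles $p_1p_ip_l$, $2\le i<l\le n$, are linearly independent, since the edge $p_ip_l$ belongs to only one of them. They span a space of dimension $k(2k+1)$.

In each view, their projections are continuous, compactly supported and piecewise linear with $n$ fixed knots. Such functions form a space of dimension $n-2=2k$. The $k$ views thus impose at most $2k^2$ conditions, and some nonzero combination has zero data. Its edges are among the $(k+1)(2k+1)\le2(k+1)^2$ segments that join the points. $\square$

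If edges are subdivided at their crossings, this ghost has $O(k^4)$ edges. So views remain exponentially less efficient than detectors under that convention as well.

### 4.2. Three-Dimensional Data

In $\mathbb R^3$, the data are the means over spheres centered at detectors on the unit sphere. A *box image* is a finite linear combination of indicator functions of axis-parallel boxes.

**Theorem 4.2.** *Almost every set of 48 detectors determines all box images in $\mathbb R^3$. No set of 47 detectors does.*

*Proof.* Let $G$ be the group of the 48 signed permutation matrices. The proof of Theorem 2.2, with balls and a box in place of disks and a parallelogram, gives a ghost whenever $k<48\,(R/(R+1))^3$. For large $R$, this covers $k=47$.

For the positive statement, let $u$ be a box image with $\mathcal Mu(a,\cdot)=0$. We claim that

$$
\bar u(x)=\sum_{\sigma\in G}u(a+\sigma^{-1}x)
$$

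vanishes. This function is a combination of the indicators of centered boxes $Q_c=\prod_i[-c_i,c_i]$, $c_i>0$, with coefficients that depend only on the multiset $\{c_1,c_2,c_3\}$. Its spherical means about the origin are zero.

Let $M_c(t)=\mathcal M1_{Q_c}(0,t)$. For $t$ slightly below $|c|$, the sphere of radius $t$ meets the face $x_i=c_i$ in arcs of total angle

$$
A_i(t)=2\pi-4\sum_{l\ne i}\arccos\frac{c_l}{\sqrt{t^2-c_i^2}}.
$$

In cylindrical coordinates about the $i$th axis, the area element of the unit sphere is $d\zeta_i\,d\varphi$, and this face corresponds to $\zeta_i=c_i/t$. Hence $t^2M_c'=-2\sum_ic_iA_i$, and

$$
(t^2M_c')'=8t\sum_{i\ne l}\frac{c_ic_l}{(t^2-c_i^2)\sqrt{t^2-c_i^2-c_l^2}}. \tag{9}
$$

The summands for different ordered pairs $(c_i,c_l)$ are linearly independent. Indeed, in the variable $t^2$, square roots with different branch points are independent over the rational functions, and terms with the same branch point have different poles.

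Suppose that $\bar u\ne0$, and let $\rho$ be the largest $|c|$ with a nonzero coefficient. Just below $t=\rho$, only boxes with $|c|=\rho$ contribute. For these, each pair $(c_i,c_l)$ determines the multiset. By (9), their contributions cannot cancel. This contradiction proves the claim.

Now let $u$ be a ghost, and let $\mu=\partial_1\partial_2\partial_3u$. This is a nonzero measure with finite support. For $g(x)=\sigma(x-p)$ with $\sigma\in G$, put $m(g)=\chi(\sigma)\,\mu(\{p\})$, where $\chi(\sigma)$ is the product of the nonzero entries of $\sigma$. The sum in (3) is the mass of $\partial_1\partial_2\partial_3\bar u$ at $-y$. So $m$ is balanced at each detector.

For almost every set of $k$ detectors, the $3k$ coordinates are linearly independent over $\mathbb Q$. The proof of Lemma 3.3(a) does not use the dimension, and it yields $k+1\le|G|=48$. $\square$

### 4.3. Arbitrary Edge Directions

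Theorem 3.4 becomes weak when the edge directions depend on the detectors through many free parameters. In that case, we can still give a logarithmic bound. It rests on a counting lemma of the kind introduced in [7], whose proof we provide in the Appendix.

**Lemma 4.3.** *Let $z_1,\dots,z_k$ be algebraically independent over $\mathbb Q$, and let $P$ be a set of $n\geq1$ complex polynomials of degree at most two. Suppose that, for every $p\in P$ and every $j$, there is a $q\in P$ with $q\ne p$ and $q(z_j)=p(z_j)$. Then $k\le8\log_2n$.*

**Theorem 4.4.** *Any $k>8\log_2N+32$ generic detectors determine all polygonal images with at most $N$ edges.*

*Proof.* On the unit circle, an isometry has the form $g(z)=\alpha z^{\pm1}+\beta$. So $zg(z)$ is a polynomial of degree at most two that determines $g$. If two distinct images have equal data, the corner weight of their difference has a nonempty support of size at most $16N$. By Lemma 3.1, this support is paired at all detectors. Lemma 4.3 gives $k\le8\log_2(16N)$. $\square$

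## 5. Conclusion

We have shown that no finite set of detectors determines all piecewise-constant images. For polygonal images, however, detectors are far more informative than views. We have found the exact number of detectors for equally spaced edge directions and for box images in three dimensions. For lattice directions, we have found its sharp asymptotics.

Our results concern exact data and give no stability estimate. Two of the counts are not sharp. For directions in $\Theta_S$ and images inside the detector circle, we only know that the number lies between $S$ and $4S$. For arbitrary directions, the upper and lower bounds differ by a factor of order $\ln\ln N$.

## Appendix A. Proof of Lemma 4.3

We use the halving argument familiar from heavy-light decompositions of trees [9].

Apply to all coefficients a $\mathbb Q(z_1,\dots,z_k)$-linear functional on $\mathbb C$ that keeps the polynomials distinct, and clear denominators. This preserves the relations $p(z_j)=q(z_j)$. So we may assume that the coefficients $p_0,p_1,p_2$ of every $p\in P$ lie in $\mathbb Q[z_1,\dots,z_k]$. For $h$ in this ring, let $v(h)\in\mathbb Z^k$ be its lexicographically smallest exponent, with $v(0)=\infty$.

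For $p\in P$, let $\Lambda(p)$ be the set of all $\alpha\in\mathbb Z^k$ such that, for some $i\in\{0,1,2\}$,

$$
\big|\{q\in P:v(q_i-p_i)>\alpha\}\big|\le\tfrac12\,\big|\{q\in P:v(q_i-p_i)\ge\alpha\}\big|.
$$

For fixed $i$, these sets are nested and contain $p$. Hence $|\Lambda(p)|\le3\log_2n$. The inequality $v(h+h')\ge\min(v(h),v(h'))$ gives two further properties.

(A) If $p_i\ne q_i$, then $\alpha=v(p_i-q_i)$ belongs to $\Lambda(p)\cup\Lambda(q)$. Indeed, $p$ and $q$ have the same set on the right-hand side and disjoint sets on the left-hand side.

(B) If $\alpha<v(p_i-q_i)$ for all $i$, then $\alpha$ belongs to both of $\Lambda(p)$ and $\Lambda(q)$, or to neither.

Concatenate the vectors of $\Lambda(p)$ in increasing order and append blanks, to obtain a word $w(p)$. Let $T_t(p)$ be the set of all $q$ whose word agrees with $w(p)$ in the first $t$ letters. We say that $p$ is *marked at* $j$ if one of the following holds:

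1. Two elements of $\Lambda(p)$ first differ in coordinate $j$.
2. We have $|T_t(p)|\le\frac12|T_{t-1}(p)|$ for some $t\equiv j\pmod k$.

Every index of the first kind already occurs for two consecutive elements of $\Lambda(p)$, so there are at most $3\log_2n$ of them. There are at most $\log_2n$ indices of the second kind. Thus $p$ is marked at no more than $4\log_2n$ indices.

We claim that, if $p\ne q$ and $p(z_j)=q(z_j)$, then $p$ or $q$ is marked at $j$. Put $\alpha_i=v(p_i-q_i)$, and let $e_j$ be the $j$th unit vector. Since $\sum_i(p_i-q_i)z_j^i=0$, the minimum of $\alpha_i+ie_j$ is attained at two indices $i\ne i'$. So $\alpha_i$ and $\alpha_{i'}$ differ exactly in coordinate $j$. Let $I$ be the lexicographic interval of all vectors that share their first $j-1$ coordinates. Each of $\alpha_0,\alpha_1,\alpha_2$ lies in or above $I$. By (B), $\Lambda(p)$ and $\Lambda(q)$ have the same elements below $I$, say $s$ of them.

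Suppose that neither $p$ nor $q$ satisfies condition 1 at $j$. Then the $j$th coordinate is constant on $\Lambda(p)\cap I$ and on $\Lambda(q)\cap I$. By (A), one of these sets contains $\alpha_i$ and the other contains $\alpha_{i'}$. Therefore $w(p)$ and $w(q)$ first differ at position $t=sk+j$. The sets $T_t(p)$ and $T_t(q)$ are disjoint subsets of $T_{t-1}(p)=T_{t-1}(q)$, so $p$ or $q$ satisfies condition 2. This proves the claim.

For each $j$, group the polynomials by their value at $z_j$. Every group has at least two members, and at most one of them is unmarked at $j$. Counting marks gives $kn/2\le4n\log_2n$. $\square$
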